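\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Variance-Weighted Thompson Sampling for Gaussian Entropic Risk Bandits: Second-Order and Minimax Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian bandits with unknown means and variances, in which arms are ranked by entropic risk with parameter $\gamma$. We give a Thompson sampling algorithm, VWTS, that needs neither the horizon nor a bound on the variances. It pulls each suboptimal arm at most $(\log n-A\log\log n)/I_i+O(1)$ times in expectation. Here $I_i$ is the optimal information constant, which we compute in closed form, and $A\ge 1/2$ is chosen by the user. The same algorithm has regret $O\big((n\sum_i(\sigma_i^2+\gamma^2\sigma_i^4/2))^{1/2}+\sum_i\Delta_i\big)$ at every horizon, with a constant depending only on $A$. We prove that this rate is minimax optimal for every profile of variances. We also show that the earlier algorithm ERTS has polynomial regret on two-armed instances whose best arm has variance above one.
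\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner chooses one of $K$ arms in each of $n$ rounds and sees a reward from that arm only. Learning about an arm requires pulling it, and pulling an inferior arm costs regret.

Two standards are used to judge a policy. Asymptotic optimality fixes the instance and asks for the smallest coefficient of $\log n$ in the regret. Minimax optimality fixes the horizon and asks for the smallest regret over a class of instances. Neither implies the other.

A risk-averse learner with exponential utility ranks arms by entropic risk. For Gaussian arms, the unknown variance then affects both how good an arm is and how hard it is to evaluate. We give one algorithm that meets both standards for this problem, for every risk parameter and without knowing the variances.

\subsection{Related Work}

\citet{sani} studied mean-variance bandits. \citet{zhu} analysed Thompson sampling for them, with bounds that are tight in limiting regimes of the risk parameter. Asymptotically optimal Thompson sampling was obtained by \citet{cvar} for CVaR with bounded rewards, and by \citet{changtan} for a class of risk functionals with multinomial rewards.

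In the risk-neutral Gaussian problem with unknown variances, the optimal coefficient of $\log n$ was attained by \citet{ht14} and \citet{cowan}. The first of these papers also showed that Thompson sampling can fail if its prior gives too little weight to large variances. For one-parameter exponential families, \citet{menard} and \citet{jin22,jin23} combined asymptotic optimality with regret of order $\sqrt{Kn}$, scaled by a common variance bound. Negative $\log\log n$ terms are known for risk-neutral bandits with bounded rewards \citep{ht15,switch}. Bounds that adapt to individual variances, with logarithmic factors, appear in \citet{ucbv} for bounded rewards and in \citet{saha} for Bayes regret.

The closest works are \citet{ang} and \citet{chang26}. \citet{ang} introduced the Gaussian entropic risk problem and the algorithm ERTS, and stated matching asymptotic upper and lower bounds. We show in Section~\ref{sec:results} that both statements need correction. \citet{chang26} states asymptotic optimality of a nonparametric sampler for continuous risk functionals and sub-Gaussian arms. That model is broader than ours, but the statement has a remainder $o(\log n)$ and is not uniform over instances. To our knowledge, neither our second-order bound nor our minimax bound was known for Gaussian arms with unknown variances, even for $\gamma=0$.

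\subsection{Contributions}

\begin{itemize}
\item \textbf{The VWTS algorithm.} In each round a single challenger draws from its posterior and competes with the empirical leader. The power prior follows \citet{ht14}, the comparison with the leader follows \citet{recipe}, and the use of about one posterior draw per round follows \citet{jin22,jin23}. We add two devices. The challenger is chosen in proportion to the estimated variance of its risk, and exploratory pulls are thinned by a polynomial factor.

\item \textbf{Upper bounds.} We prove that VWTS attains the optimal leading constant, a negative $\log\log n$ term of any prescribed size, and a finite-time bound that adapts to all the variances without logarithmic factors.

\item \textbf{Lower bounds.} We match the leading constant and the finite-time rate, and we prove a polynomial lower bound for ERTS.
\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states the bounds, Section~\ref{sec:outline} gives the key lemmas, and Section~\ref{sec:conc} concludes. Full proofs are in Appendix~A.

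\section{Problem Formulation}\label{sec:problem}

\begin{definition}
The \emph{entropic risk} of a reward $X$ is $\gamma^{-1}\log\E e^{-\gamma X}$ for $\gamma>0$, and $-\E X$ for $\gamma=0$.
\end{definition}

Fix $\gamma\ge0$. We identify $\cN(m,w)$ with the point $(m,w)\in\Theta=\mathbb R\times(0,\infty)$. Its entropic risk and the Kullback--Leibler divergence are
\[
\rho(m,w)=-m+\frac{\gamma w}2,\qquad
\KL\big((\mu,v),(m,w)\big)=\frac12\Big[\log\frac wv+\frac{v+(m-\mu)^2}{w}-1\Big].
\]
Arm $i\in\{1,\dots,K\}$ has law $\theta_i=(\mu_i,v_i)$ with $v_i=\sigma_i^2\le\bar v$. The learner knows $\bar v\in(0,\infty]$. A finite $\bar v=\sigma_{\max}^2$ gives the model of \citet{ang}, and $\bar v=\infty$ means that nothing is known about the variances.

Let $\rho_i=\rho(\theta_i)$. Arm $1$ has the least risk, possibly tied with other arms, and $\Delta_i=\rho_i-\rho_1$. Let $A_t$ be the arm pulled in round $t$ and $T_{i,n}$ the number of pulls of arm $i$ in $n$ rounds. The regret is
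\[
\cR_n=\sum_i\Delta_i\,\E T_{i,n}.
\]

Two quantities govern the regret. The first is the asymptotic variance of the plug-in estimate of the risk:
\[
V(w)=w+\frac{\gamma^2w^2}2,\qquad V_i=V(v_i),\qquad \cV=\sum_{i=1}^KV_i .
\]
The second, defined when $\Delta_i>0$, is the information constant
\[
I_i=\inf\{\KL(\theta_i,(m,w)):\ \rho(m,w)\le\rho_1,\ w\le\bar v\}.
\]

\begin{lemma}[Closed form]\label{lem:form}
Let $\theta=(\mu,v)$ with $v\le\bar v$, let $\tau<\rho(\theta)$, and put $d=-\tau-\mu$. Define
\[
F(w)=\frac12\Big[\log\frac wv+\frac{v+(d+\gamma w/2)^2}{w}-1\Big],\qquad
w^*=\frac{2(v+d^2)}{1+\sqrt{1+\gamma^2(v+d^2)}} .
\]
Then $\KL(\theta,\cdot)$ has a unique minimiser on $\{\rho\le\tau,\ w\le\bar v\}$. It satisfies $\rho=\tau$ and $w=\min\{w^*,\bar v\}$, and the minimum is $F(\min\{w^*,\bar v\})>0$. Moreover, $F''(w^*)>0$ and $d+\gamma w^*/2>0$.
\end{lemma}

Taking $v=v_i$ and $d=\Delta_i-\gamma v_i/2$ gives $I_i$. We write $w_i^*$ for the corresponding value of $w^*$.

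\section{The VWTS Algorithm}\label{sec:alg}

Let $\hat\theta_{i,s}=(\hat\mu_{i,s},\hat v_{i,s})$ be the empirical mean and variance, with divisor $s$, of the first $s$ rewards of arm $i$. We use the improper prior $w^2\,dm\,dw$. For $s\ge8$ the posterior $Q_{i,s}$ is proper, and it is sampled by drawing
\begin{equation}\label{eq:post}
w\sim s\hat v_{i,s}/\chi^2_{s-7},\qquad m\mid w\sim\cN(\hat\mu_{i,s},w/s).
\end{equation}
Algorithm~\ref{alg} has one design parameter $\kappa\ge0$. When $\kappa=0$ and $\bar v=\infty$, the challenger is pulled exactly when its sampled risk beats the empirical risk of the leader, or when it is itself the leader.

\begin{algorithm}[ht]
\caption{Variance-Weighted Thompson Sampling (VWTS)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma\ge0$, $\kappa\ge0$, $\bar v\in(0,\infty]$. Pull each arm $8$ times.
\FOR{$t=8K+1,8K+2,\dots$}
\STATE Let $s_i=T_{i,t-1}$ and $r_t=\min_i\rho(\hat\theta_{i,s_i})$. The \emph{leader} is the first arm attaining $r_t$.
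\STATE Draw a \emph{challenger} $j$ with probability $p_{j,t}=V(\hat v_{j,s_j})/\sum_iV(\hat v_{i,s_i})$.
\STATE Put $s=s_j$ and draw $(m,w)\sim Q_{j,s}$.
\STATE If $\rho(m,w)<r_t$ and $w\le(1+s^{-1/2})\bar v$, accept the challenger with probability
\[
\big(1+s(\rho(\hat\theta_{j,s})-r_t)^2/V(w)\big)^{-\kappa}.
\]
\STATE Pull the challenger if it was accepted, and the leader otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds for VWTS and Lower Bounds}\label{sec:results}

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line. Constants $C_\nu$, $c_\nu$ and those in $O(\cdot)$ may also depend on the instance and on $\gamma$, but not on $n$ or $s$.

\begin{theorem}[Upper Bounds]\label{thm:upper}
For all $\gamma\ge0$, $\kappa\ge0$ and $\bar v\in(0,\infty]$, VWTS satisfies the following on every instance.
\begin{enumerate}
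\item[(a)] If $\Delta_i>0$, then $\limsup_n\E T_{i,n}/\log n\le1/I_i$. Hence
\[
\limsup_{n\to\infty}\frac{\cR_n}{\log n}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_i}.
\]
\item[(b)] If $\Delta_i>0$ and $w_i^*\le\bar v$, which is automatic when $\bar v=\infty$, then
\[
\E T_{i,n}\le\frac{\log n-(\kappa+\frac12)\log\log n}{I_i}+O(1).
\]
\item[(c)] For every $n\ge1$,
\[
\cR_n\le C\sqrt{n\sum_{i=1}^K\Big(\sigma_i^2+\frac{\gamma^2\sigma_i^4}2\Big)}+C\sum_{i=1}^K\Delta_i .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
In place of $1/I_i$, \citet{ang} have the constant
\[
R_i=\max\bigg\{\frac2{\xi^2\Delta_i^2},\ h\Big(\frac{\gamma v_i}{\gamma v_i-2(1-\xi)\Delta_i}\Big)^{-1}\bigg\},\qquad h(x)=\frac{x-1-\log x}2,\quad \xi\in(0,1).
\]
For $\bar v\le1$ we have $1/I_i\le R_i$ whenever $R_i$ is defined. Indeed, a feasible $(m,w)$ satisfies $m-\mu_i\ge\xi\Delta_i$ or $\gamma(v_i-w)/2\ge(1-\xi)\Delta_i$, and its divergence from $\theta_i$ is $(m-\mu_i)^2/(2w)+h(v_i/w)$. For variances above one, see Proposition~\ref{prop:erts}.

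The gain can be arbitrarily large. Near $\theta_i$ the divergence is asymptotic to $(m-\mu_i)^2/(2v_i)+(w-v_i)^2/(4v_i^2)$. Minimising this form gives $I_i\ge(1+o(1))\Delta_i^2/(2V_i)$ as $\Delta_i\to0$ with $\theta_i$ fixed, for any $\bar v$. So $R_i$ is at least $(1+o(1))/V_i$ times $1/I_i$.
\end{remark}

\begin{theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] If a policy has $\cR_n=o(n^a)$ for every $a>0$ on every instance, then $\liminf_n\E T_{i,n}/\log n\ge1/I_i$ whenever $\Delta_i>0$.
\item[(b)] Let $n\ge K\ge2$, let $\omega_1,\dots,\omega_K>0$ satisfy $3\omega_i/2\le\bar v$, and put $\cU=\sum_iV(\omega_i)$. For every policy there is an instance with $v_i\in[\omega_i/2,3\omega_i/2]$ for all $i$ and $\sum_i\Delta_i\le\sqrt{n\cU}/8$, on which $\cR_n\ge\sqrt{n\cU}/32$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is the bound of \citet{bk} adapted to entropic risk, and it shows that VWTS is asymptotically optimal. Part (b) shows that Theorem~\ref{thm:upper}(c) is optimal up to a constant for each profile of variances, even against policies that know the profile and the horizon.

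The lower bound with constant $R_i$ in \citet{ang} fails when $V_i<1$ and $\Delta_i$ is small, by Theorem~\ref{thm:upper}(a) and Remark~\ref{rem:compare}. Its proof compares the risk of the alternative arm with $\rho_i$ where $\rho_1$ is needed.
\end{remark}

The upper bound of \citet{ang} is stated for classes with $\sigma_{\max}^2>1$. It fails on each such class, so a change of algorithm is necessary.

\begin{proposition}\label{prop:erts}
Let $K=2$, $\Delta_2>0$ and $\sigma_1^2>1$. Then ERTS \citep[Algorithm~2]{ang} has $\cR_n\ge n^{1-1/\sigma_1^2-o(1)}$.
\end{proposition}

\section{Proof Outlines for Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:outline}

\emph{Theorem~\ref{thm:upper}.} We separate the rounds in which every arm looks too risky from the other rounds. Define
\[
D_n(\delta)=\#\{8K<t\le n: r_t>\rho_1+\delta\},\qquad
N_{i,n}(\tau)=\#\{8K<t\le n: A_t=i,\ r_t\le\tau\}.
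\]

\begin{lemma}[Recovery of the best arm]\label{lem:rec}
For every $n$,
\begin{enumerate}
\item[(i)] $\E D_n(\delta)\le Cn^{1/4}\cV^{3/4}\delta^{-3/2}$ for all $\delta>0$;
\item[(ii)] $\E D_n(\delta)\le C(\cV/V_1)(\sqrt{V_1}/\delta)^{10+2\kappa}$ for $0<\delta\le\sqrt{V_1}$.
\end{enumerate}
\end{lemma}

This is the main step. As in \citet{ag} and \citet{ht14}, we bound a waiting time by the reciprocal of a posterior probability. We then bound that probability below by a multiple of the sampling density of the sufficient statistic, which cancels on taking expectations. A moment of order $3/4$ avoids a logarithmic loss in (i), and the weights $p_{i,t}$ make $V_1$ drop out.

Let $P_i=\E\sum_{8K<t\le n}p_{i,t}$ be the expected number of challenges by arm $i$. Then $\sum_iP_i\le n$.

\begin{lemma}[Cost of exploration]\label{lem:cost}
If $\Delta_i>0$, then
\[
\Delta_i\,\E N_{i,n}(\rho_1+\Delta_i/2)\le C\big(\Delta_i+V_i/\Delta_i+\sqrt{V_iP_i}\big).
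\]
\end{lemma}

These two lemmas and the Cauchy--Schwarz inequality give part (c). Parts (a) and (b) need sharp posterior tails. Put $\Phi(\theta,\tau)=\inf\{\KL(\theta,\theta'):\rho(\theta')\le\tau\}$, with no constraint on the variance. By Lemma~\ref{lem:form}, $\Phi$ is smooth and positive where $\tau<\rho(\theta)$.

\begin{lemma}[Posterior tails]\label{lem:tail}
Let $s\ge8$.
\begin{enumerate}
\item[(i)] For nonempty Borel $B\subset\Theta$, we have $Q_{i,s}(B)\le Cs\exp\big(-(s-8)\inf_{\theta\in B}\KL(\hat\theta_{i,s},\theta)\big)$.
\item[(ii)] If $\Delta_i>0$, there is $\delta_i>0$, independent of $s$, such that $|\hat\theta_{i,s}-\theta_i|\le\delta_i$ and $|\tau-\rho_1|\le\delta_i$ imply
\[
\int_{\{\rho\le\tau\}}\min\{1,V(w)/s\}^\kappa\,dQ_{i,s}\le C_\nu s^{-\kappa-1/2}e^{-s\Phi(\hat\theta_{i,s},\tau)}.
\]
\end{enumerate}
\end{lemma}

For $s$ of order $\log n$ and $\tau=\rho_1+1/\log n$, the exponent in (ii) is a random walk plus an error with bounded moments. The last lemma counts the resulting pulls up to an additive constant.

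\begin{lemma}[Counting]\label{lem:walk}
Let $W_s$ be a random walk from $0$ whose i.i.d.\ increments have mean $I>0$ and finite moments of all orders. There is a constant $C_W$, depending only on their law, such that for every $\Lambda\ge0$ and every random variable $Z\ge0$, possibly dependent on the walk,
\[
\E\sum_{s\ge1}\min\{1,e^{\Lambda+Z-W_s}\}\le\frac\Lambda I+C_W\big(\E(1+Z)^4\big)^{1/2}.
\]
\end{lemma}

\emph{Theorem~\ref{thm:lower}.} Both parts use a change of measure. In (b) we find an arm that is pulled rarely relative to $V(\omega_i)$. We then perturb its mean and variance together, in the direction that changes its risk at the least cost in divergence.

\section{Conclusion}\label{sec:conc}

VWTS attains the optimal asymptotic constant and the optimal variance-dependent minimax rate for Gaussian entropic risk bandits, together with a negative second-order term. We have not optimised the constant in Theorem~\ref{thm:upper}(c), and our bound on it grows with $\kappa$. When a known variance bound is active, that is, when $w_i^*>\bar v$, we prove the optimal leading constant but no second-order term. It also remains open whether variance weighting gives the same guarantees for non-Gaussian rewards.

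\appendix
\section*{Appendix A.}

\paragraph{Conventions.}
We generate the successive rewards of all arms in advance and let $\cX$ be the $\sigma$-field they generate. The randomisation of the algorithm is independent of $\cX$. A \emph{conditional probability in round $t$} is taken given $\cX$ and the first $t-1$ rounds.

For a fixed arm $i$, put
\[
x_s=\frac{\hat\mu_{i,s}-\mu_i}{\sigma_i},\qquad y_s=\frac{\hat v_{i,s}}{v_i},\qquad u_s=y_s+x_s^2-1,\qquad z_s=\sqrt s\,(x_s,u_s).
\]
Then $\sqrt s\,z_s$ is a sum of $s$ independent copies of $(X,X^2-1)$ with $X\sim\cN(0,1)$. The Doob and Marcinkiewicz--Zygmund inequalities give
\begin{equation}\label{eq:mom}
\sup_{S\ge1}\ \E\max_{S\le s\le4S}|z_s|^p<\infty\qquad\text{for every }p\ge1.
\end{equation}
Two consequences are
\begin{equation}\label{eq:cons}
\E\sup_sy_s^2\le C,\qquad \sum_s\PP(|x_s|+|y_s-1|>\eta)\le C\eta^{-2}\quad(0<\eta\le1).
\end{equation}
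For the first, use $y_s\le1+|z_s|/\sqrt s$ and sum over dyadic blocks. For the second, the event implies $|z_s|>\eta\sqrt s/3$, so its probability is at most $\min\{1,C(s\eta^2)^{-2}\}$.

In \emph{standard coordinates} for arm $i$, the point $(m,w)$ stands for $(\mu_i+\sigma_im,v_iw)$. Its risk is $\rho_i+\sqrt{V_i}\,\ell(m,w)$, where
\begin{equation}\label{eq:ell}
\ell(m,w)=-am+b(w-1),\qquad a=\frac{\sigma_i}{\sqrt{V_i}},\quad b=\frac{\gamma v_i}{2\sqrt{V_i}},\quad a^2+2b^2=1 .
\end{equation}
In these coordinates the posterior is \eqref{eq:post} with $(x_s,y_s)$ in place of $\hat\theta_{i,s}$.

We also use that $\KL$ is \emph{proper}: $\KL(\theta,\theta')\to\infty$ as $\theta'$ leaves every compact subset of $\Theta$, uniformly for $\theta$ in a compact set.

Finally, let $H_{i,s}(\tau)=Q_{i,s}\{\rho\le\tau,\ w\le(1+s^{-1/2})\bar v\}$. Suppose that for each $s\ge S$ an event $\cE_s\in\cX$ implies both $\rho(\hat\theta_{i,s})>\tau$ and $H_{i,s}(\tau)\le\bar H$, where $S\ge8$ and $\bar H$ are deterministic. Then
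\begin{equation}\label{eq:count}
\E N_{i,n}(\tau)\le S+\sum_{s\ge S}\PP(\cE_s^c)+\bar HP_i .
\end{equation}
Indeed, for each $s$ at most one round has $A_t=i$ and $T_{i,t-1}=s$, which accounts for the first two terms. If $T_{i,t-1}=s\ge S$, $\cE_s$ holds and $r_t\le\tau$, then $i$ is not the leader. It is therefore pulled with conditional probability at most $p_{i,t}\bar H$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part (a).} For small $\delta>0$, let $I^\delta$ be the infimum of $\KL(\theta,(m,w))$ subject to
\[
|\theta-\theta_i|\le\delta,\qquad \rho(m,w)\le\rho_1+\delta,\qquad w\le(1+\delta)\bar v .
\]
By properness and continuity, $I^\delta\to I_i$ as $\delta\to0$. Let $\cE_s=\{|\hat\theta_{i,s}-\theta_i|\le\delta\}$. Fix $\delta\le\sqrt{V_1}$ so small that $I^\delta>0$ and that $\cE_s$ implies $\rho(\hat\theta_{i,s})>\rho_1+\delta$.

Put $S=(1+\delta)\log n/I^\delta$. For large $n$ and all $s\ge S$ we have $s^{-1/2}\le\delta$. Lemma~\ref{lem:tail}(i) then gives, on $\cE_s$,
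\[
H_{i,s}(\rho_1+\delta)\le Cse^{-(s-8)I^\delta}\le1/n .
\]
Now $T_{i,n}\le8+D_n(\delta)+N_{i,n}(\rho_1+\delta)$. By Lemma~\ref{lem:rec}(ii), \eqref{eq:cons} and \eqref{eq:count}, $\E T_{i,n}-S$ is bounded above as $n\to\infty$. Divide by $\log n$, let $n\to\infty$, and then let $\delta\to0$.

\medskip
\emph{Part (b).} Since $w_i^*\le\bar v$, we have $I:=I_i=\Phi(\theta_i,\rho_1)$. Fix $\delta\le\min\{1,\delta_i,\sqrt{V_1},v_i/2\}$ so small that
\[
\rho(\theta)\ge\rho_1+2\delta\quad\text{and}\quad\Phi(\theta,\tau)\ge3I/4
\qquad\text{whenever }|\theta-\theta_i|\le\delta,\ |\tau-\rho_1|\le\delta .
\]
Define $\cE_s$ as in part (a), and put
\[
L=\log n,\qquad \Lambda=L-(\kappa+\tfrac12)\log L,\qquad S=\frac L{2I},\qquad \tau_n=\rho_1+\frac1L .
\]
Take $n$ so large that $S\ge8$, $1/L\le\delta$ and $\Lambda\ge3L/4$.

Label each pull of arm $i$ by the number $s$ of its earlier pulls. At most $S+1$ pulls have $s<S$. By \eqref{eq:cons}, the expected number with $s\ge S$ for which $\cE_s$ fails is $O(1)$. By Lemma~\ref{lem:rec}(ii), so is the expected number with $r_t>\rho_1+\delta$.

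Consider a round in which $T_{i,t-1}=s\ge S$, $\cE_s$ holds, and $r_t\le\tau$ for some $\tau\in[\rho_1,\rho_1+\delta]$. Then $\rho(\hat\theta_{i,s})-r_t\ge\delta$. So $i$ is not the leader, and its acceptance probability is at most $\delta^{-2\kappa}\min\{1,V(w)/s\}^\kappa$. By Lemma~\ref{lem:tail}(ii), it is pulled with conditional probability at most
\begin{equation}\label{eq:pull}
C_\nu s^{-\kappa-1/2}e^{-s\Phi(\hat\theta_{i,s},\tau)}\le C_\nu e^{-3sI/4}.
\end{equation}
We split the remaining pulls into three groups.
\begin{enumerate}
\item If $\tau_n<r_t\le\rho_1+\delta$, then \eqref{eq:pull} is $O(n^{-3/8})$. The expected number of such rounds is at most $\E D_n(1/L)=O(L^{10+2\kappa})$. This group contributes $O(1)$.
\item If $r_t\le\tau_n$ and $s>4S$, then \eqref{eq:pull} is $O(n^{-3/2})$. This group also contributes $O(1)$.
\item Suppose that $r_t\le\tau_n$ and $S\le s\le4S$. By a union bound over $t$, the probability given $\cX$ that such a pull with label $s$ occurs is at most
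\begin{equation}\label{eq:main}
\one_{\cE_s}\min\big\{1,\ C_\nu e^{\Lambda-s\Phi(\hat\theta_{i,s},\tau_n)}\big\}.
\end{equation}
\end{enumerate}

We have $\hat\theta_{i,s}-\theta_i=(\sigma_ix_s,\,v_iu_s-v_ix_s^2)$. By Taylor's theorem there is a fixed $\beta\in\mathbb R^2$ such that, on $\cE_s$,
\[
s\Phi(\hat\theta_{i,s},\tau_n)\ge W_s-C_\nu|z_s|^2-C_\nu s/L,\qquad W_s=sI+\langle\beta,\sqrt s\,z_s\rangle .
\]
The process $W_s$ is a random walk as in Lemma~\ref{lem:walk}, and its law does not depend on $n$. So \eqref{eq:main} is at most $\min\{1,e^{\Lambda+Z-W_s}\}$, where $Z=C_\nu(1+\max_{S\le s\le4S}|z_s|^2)$. By \eqref{eq:mom}, $\E Z^4=O(1)$.

For $1\le s<S$ we have $\E W_s\le L/2$, so Chebyshev's inequality gives $\PP(W_s>\Lambda)=O(1/L)$. Hence $S+1\le\sum_{1\le s<S}\PP(W_s\le\Lambda)+O(1)$. Adding all contributions and applying Lemma~\ref{lem:walk},
\[
\E T_{i,n}\le\E\sum_{s\ge1}\min\{1,e^{\Lambda+Z-W_s}\}+O(1)\le\frac\Lambda I+O(1).
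\]

\medskip
\emph{Part (c).} If $A_t=i$ and $t>8K$, then either $r_t\le\rho_1+\Delta_i/2$ or $\Delta_i\le2(r_t-\rho_1)^+$. Also $\sum_{8K<t\le n}(r_t-\rho_1)^+=\int_0^\infty D_n(\delta)\,d\delta$. Therefore
\[
\cR_n\le8\sum_i\Delta_i+2\int_0^\infty\E D_n(\delta)\,d\delta+\sum_i\Delta_i\,\E N_{i,n}(\rho_1+\Delta_i/2).
\]
Let $\delta_0=\sqrt{\cV/n}$. Use $D_n\le n$ below $\delta_0$ and Lemma~\ref{lem:rec}(i) above it. The integral is then at most
\[
n\delta_0+Cn^{1/4}\cV^{3/4}\delta_0^{-1/2}\le C\sqrt{n\cV}.
\]
In the last sum, the arms with $\Delta_i\le\delta_0$ contribute at most $n\delta_0$ in total. By Lemma~\ref{lem:cost} and Cauchy--Schwarz, the others contribute at most
\[
C\Big(\sum_i\Delta_i+\frac{\cV}{\delta_0}+\sqrt{\cV\textstyle\sum_iP_i}\Big)\le C\Big(\sum_i\Delta_i+\sqrt{n\cV}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
In the natural parameters $(m/w,1/w)$, the function $\KL(\theta,\cdot)$ is strictly convex with its minimum at $\theta$. In those parameters the set $\{w\le\bar v\}$ is convex and contains $\theta$. A feasible point with $\rho<\tau$ can therefore be moved towards $\theta$ until $\rho=\tau$, and this strictly decreases the divergence.

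On the line $\rho=\tau$ we have $m-\mu=d+\gamma w/2$, so the divergence is $F(w)$. Its derivative is
\[
F'(w)=\frac{\gamma^2w^2/4+w-(v+d^2)}{2w^2}.
\]
The numerator has positive derivative and vanishes at $w^*$. This identifies the minimiser and gives $F''(w^*)>0$. The minimum is positive because $\theta$ is not feasible.

Suppose that $d+\gamma w^*/2\le0$. Then $d^2\ge\gamma^2(w^*)^2/4$, so $F'(w^*)=0$ gives $w^*\ge v$. Hence $\rho(\theta)-\tau=d+\gamma v/2\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
We use standard coordinates for arm $1$ and put $\varepsilon=\delta/\sqrt{V_1}$.

\emph{Step 1: reduction to one arm.} Define
\[
G_s=(1+|z_s|)^{-2\kappa}\,Q_{1,s}\big\{\ell(m,w)\le\varepsilon,\ \tfrac45\le w\le1+s^{-1/2}\big\},
\]
\[
Y=\sum_{s\ge8}\frac{1+y_s^{-2}}{G_s}\,\one\{|z_s|>\varepsilon\sqrt s\},\qquad
M=1+\frac1{V_1}\sum_{j\ne1}\sup_sV(\hat v_{j,s}).
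\]
The variables $M$ and $Y$ depend on different arms, so they are independent. We have
\[
\min\{1,y^2\}V(v)\le V(yv)\le(1+y^2)V(v).
\]
The upper bound and \eqref{eq:cons} give $\E M\le C\cV/V_1$. The lower bound gives $1/p_{1,t}\le M(1+y_s^{-2})$ whenever $T_{1,t-1}=s$.

Consider a round with $r_t>\rho_1+\delta$ and $T_{1,t-1}=s$. Since $y_s-1\le u_s$, equation \eqref{eq:ell} gives
\[
\delta<r_t-\rho_1\le\rho(\hat\theta_{1,s})-\rho_1\le\sqrt{V_1}\,|z_s|/\sqrt s .
\]
Thus $|z_s|>\varepsilon\sqrt s$ and $s(\rho(\hat\theta_{1,s})-r_t)^2\le V_1|z_s|^2$. A draw in the set defining $G_s$ passes both tests in line 6 of the algorithm, and it is accepted with probability at least $c(1+|z_s|)^{-2\kappa}$. So arm $1$ is pulled with conditional probability at least $cG_s/(M(1+y_s^{-2}))$.

This lower bound is $\cX$-measurable, and arm $1$ is pulled in at most one round with $T_{1,t-1}=s$. Given $\cX$, the expected number of rounds of this kind is therefore at most the reciprocal of the bound. Summing over $s$,
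\begin{equation}\label{eq:red}
\E[D_n(\delta)\mid\cX]\le\min\{n,\,CMY\}.
\end{equation}

\emph{Step 2: cancelling the sampling density.} Fix $s\ge8$ and drop it from $x,y,u,z$. Let
\[
\cL(m,w)=w^{-s/2}\exp\Big(-\frac{s(y+(x-m)^2)}{2w}\Big).
\]
The variables $x\sim\cN(0,1/s)$ and $sy\sim\chi^2_{s-1}$ are independent. So the density $f$ of $(x,y)$ and the posterior density $g$ are
\begin{align}
f(x,y)&=\sqrt{\frac s{2\pi}}\,\frac{(s/2)^{(s-1)/2}}{\Gamma((s-1)/2)}\,y^{(s-3)/2}\,\cL(0,1),\notag\\
g(m,w)&=\sqrt{\frac s{2\pi}}\,\frac{(s/2)^{(s-7)/2}}{\Gamma((s-7)/2)}\,y^{(s-7)/2}\,w^2\,\cL(m,w).\label{eq:g}
\end{align}
Put $\lambda=\sqrt s\,\big(m/w,\ (1-1/w)/2\big)$. Dividing $g$ by $f$ and using $y+x^2=1+u$, we obtain
\begin{equation}\label{eq:ratio}
\frac{g(m,w)}{f(x,y)}=\frac{(s-3)(s-5)(s-7)}{s^3}\,\frac{w^2}{y^2}\,
\exp\Big(\langle\lambda,z\rangle-s\,\KL\big((0,1),(m,w)\big)\Big).
\end{equation}
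The first factor is at least $15/512$, and $dm\,dw=2w^3s^{-1}d\lambda$.

If $|\lambda|\le1/4$, then
\[
\tfrac45\le w\le\tfrac54,\qquad |m|\le\tfrac54|\lambda|/\sqrt s,\qquad |w-1|\le\tfrac52|\lambda|/\sqrt s .
\]
It follows that $w\le1+s^{-1/2}$, that $|\ell(m,w)|\le2|\lambda|$, and that $s\,\KL((0,1),(m,w))\le C$.

Call a Borel set $B\subset\{|\lambda|\le1/4\}$ \emph{admissible} if $\ell\le\varepsilon$ on it. The set may depend on $z$. Integrating \eqref{eq:ratio} over an admissible set gives
\[
G_s\ge c\,(1+|z|)^{-2\kappa}\,\frac{f(x,y)}{sy^2}\int_Be^{\langle\lambda,z\rangle}d\lambda .
\]
The map $(x,y)\mapsto z$ is injective with Jacobian $s$, so $z$ has density $\varphi_s=f/s$ on its range. Since $y\le1+|z|$, we conclude that on this range
\begin{equation}\label{eq:key}
\frac{1+y^{-2}}{G_s}\,\varphi_s(z)\le\frac{C(1+|z|)^{2+2\kappa}}{\int_Be^{\langle\lambda,z\rangle}d\lambda}.
\end{equation}

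\emph{Step 3: proof of (ii).} Here $\varepsilon\le1$, so the disc $B=\{|\lambda|\le\varepsilon/4\}$ is admissible. It contains a disc of radius $\varepsilon/16$ on which $\langle\lambda,z\rangle\ge\varepsilon|z|/8$. The denominator in \eqref{eq:key} is therefore at least $c\varepsilon^2e^{\varepsilon|z|/8}$. For each $z$, at most $|z|^2/\varepsilon^2$ values of $s$ satisfy $|z|>\varepsilon\sqrt s$. Hence
\[
\E Y\le C\varepsilon^{-4}\int_{\mathbb R^2}(1+|z|)^{4+2\kappa}e^{-\varepsilon|z|/8}dz\le C\varepsilon^{-10-2\kappa}.
\]
Now \eqref{eq:red} and independence give (ii).

\emph{Step 4: proof of (i).} Take
\[
B=\Big\{\lambda_1\ge0,\ \lambda_2\le0,\ |\lambda|\le\frac1{4(1+|z|)}\Big\}.
\]
On $B$ we have $m\ge0$ and $w\le1$, so $B$ is admissible for every $\varepsilon>0$. The denominator in \eqref{eq:key} is at least $c(1+|z|)^{-2}$. With $q=7+2\kappa$, it follows that
\begin{equation}\label{eq:weighted}
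\E\Big[\frac{1+y_s^{-2}}{G_s}(1+|z_s|)^{-q}\Big]\le C\int_{\mathbb R^2}(1+|z|)^{-3}dz\le C .
\end{equation}

For $k\ge3$, let $Y_k$ be the part of $Y$ with $2^k\le s<2^{k+1}$. Over the same block, let $Z_k=1+\max_s|z_s|$, and let $Y_k'$ be the sum of the random variables in \eqref{eq:weighted}. Then
\[
Y_k\le Y_k'\,Z_k^q\,\one\{Z_k>\varepsilon2^{k/2}\},\qquad \E Y_k'\le C2^k .
\]
By H\"older's inequality, and then Markov's inequality with \eqref{eq:mom} for $p=3q+8$,
\[
\E Y_k^{3/4}\le(\E Y_k')^{3/4}\Big(\E\big[Z_k^{3q}\one\{Z_k>\varepsilon2^{k/2}\}\big]\Big)^{1/4}
\le C\,2^{3k/4}\min\{1,(\varepsilon^22^k)^{-1}\}.
\]
Since $Y^{3/4}\le\sum_kY_k^{3/4}$, summing two geometric series gives $\E Y^{3/4}\le C\varepsilon^{-3/2}$. Finally, \eqref{eq:red}, independence and Jensen's inequality give
\[
\E D_n(\delta)\le Cn^{1/4}(\E M)^{3/4}\,\E Y^{3/4}
\le Cn^{1/4}\Big(\frac{\cV}{V_1}\Big)^{3/4}\Big(\frac{\sqrt{V_1}}{\delta}\Big)^{3/2}
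=Cn^{1/4}\cV^{3/4}\delta^{-3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Use standard coordinates for arm $i$. Put $\varepsilon=\Delta_i/(2\sqrt{V_i})$ and $\tau=\rho_1+\Delta_i/2$, so that risk at most $\tau$ means $\ell\le-\varepsilon$. Let
\[
\cE_s=\{|x_s|+|y_s-1|\le\min\{\varepsilon,1\}/2\}.
\]
On $\cE_s$ we have $y_s\le3/2$ and $\ell(x_s,y_s)\ge-\varepsilon/2$. So $\rho(\hat\theta_{i,s})>\tau$, and any draw with $\ell\le-\varepsilon$ has $|m-x_s|+|w-y_s|\ge\varepsilon/2$.

For $s\ge12$, the first two inverse moments of $\chi^2_{s-7}$ give
\[
\int(m-x_s)^2dQ_{i,s}=\frac{y_s}{s-9},\qquad
\int(w-y_s)^2dQ_{i,s}=\frac{(2s+99)\,y_s^2}{(s-9)(s-11)} .
\]
By Markov's inequality, $H_{i,s}(\tau)\le C/(s\varepsilon^2)$ on $\cE_s$. Apply \eqref{eq:count} with $S=12+\sqrt{P_i}/\varepsilon$ and $\bar H=C/(S\varepsilon^2)$. Together with \eqref{eq:cons}, this gives
\[
\E N_{i,n}(\tau)\le C\big(1+\varepsilon^{-2}+\sqrt{P_i}/\varepsilon\big).
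\]
Multiplying by $\Delta_i=2\varepsilon\sqrt{V_i}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Write $\hat\theta=(\hat\mu,\hat v)$ for $\hat\theta_{i,s}$ and put $\alpha=(s-7)/2$. In the original coordinates, the posterior density \eqref{eq:g} reads
\[
g_s(m,w)=c_s\,\hat v^{-7/2}w^2e^{-s\KL(\hat\theta,(m,w))},\qquad
c_s=\sqrt{\frac s{2\pi}}\,\frac{(s/2)^\alpha e^{-s/2}}{\Gamma(\alpha)} .
\]
We have $(s/2)^\alpha e^{-s/2}\le\alpha^\alpha e^{-\alpha}$ and $\Gamma(\alpha)\ge\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha}$. Hence $c_s\le s$. With $\hat\theta$ held fixed,
\[
g_s=(c_s/c_8)\,e^{-(s-8)\KL(\hat\theta,\cdot)}g_8,
\]
and $g_8$ is a probability density. This proves (i).

For (ii), parametrise $\{\rho\le\tau\}$ by $m=\gamma w/2-\tau+\zeta$ with $\zeta\ge0$. The Jacobian is one. Let $d,F,w^*$ be as in Lemma~\ref{lem:form} for $(\hat\theta,\tau)$ with no variance constraint, and write $\Phi=\Phi(\hat\theta,\tau)=F(w^*)$. Then
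\[
\KL(\hat\theta,(m,w))=F(w)+\zeta\,\frac{d+\gamma w/2}{w}+\frac{\zeta^2}{2w}.
\]
At $(\hat\theta,\tau,w)=(\theta_i,\rho_1,w_i^*)$, both $F''(w)$ and the coefficient of $\zeta$ are positive by Lemma~\ref{lem:form}. By continuity there is a fixed rectangle $\Omega=\{0\le\zeta\le\eta,\ |w-w_i^*|\le\eta\}$ such that, for all $(\hat\theta,\tau)$ near $(\theta_i,\rho_1)$,
\[
\KL(\hat\theta,(m,w))\ge\Phi+c_\nu\zeta+c_\nu(w-w^*)^2\qquad\text{on }\Omega .
\]
Since $w$ is bounded on $\Omega$, the part of the integral over $\Omega$ is at most
\[
C_\nu s^{-\kappa}\cdot s\,e^{-s\Phi}\int_0^\infty e^{-c_\nu s\zeta}d\zeta\int_{\mathbb R}e^{-c_\nu s(w-w^*)^2}dw
\le C_\nu s^{-\kappa-1/2}e^{-s\Phi}.
\]
For $(\hat\theta,\tau)=(\theta_i,\rho_1)$, the unique minimiser over $\{\zeta\ge0\}$ is $(\zeta,w)=(0,w_i^*)$. By properness and continuity, after shrinking the neighbourhood, $\KL\ge\Phi+c_\nu$ on $\{\zeta\ge0\}\setminus\Omega$. By (i), that set has posterior mass at most $Cse^{-(s-8)(\Phi+c_\nu)}\le C_\nu s^{-\kappa-1/2}e^{-s\Phi}$.
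\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $U(a)=\#\{s\ge1:W_s\le a\}$. An eighth-moment bound gives $\PP(W_s\le1)\le C_Ws^{-4}$. By Minkowski's inequality,
\[
(\E U(1)^2)^{1/2}\le\sum_s\PP(W_s\le1)^{1/2}<\infty .
\]
Let $\vartheta$ be the first $s$ with $W_s>\Lambda$. The inequality of \citet{lorden} states that $\E[W_\vartheta-\Lambda]\le\E[(W_1^+)^2]/I$. So Wald's identity gives $\E\vartheta\le\Lambda/I+C_W$. By the strong Markov property,
\[
\E U(\Lambda)\le\E\vartheta+\E U(1)\le\Lambda/I+C_W .
\]

For $k\ge0$, let $U_k$ be the number of visits to $(\Lambda+k,\Lambda+k+1]$. By the strong Markov property at the first visit, $U_k$ is stochastically dominated by $1+U(1)$. Considering $k\le2Z$ and $k>2Z$ separately shows that $\min\{1,e^{Z-k}\}\le C(1+Z)^2/(1+k)^2$. Therefore
\[
\sum_{s\ge1}\min\{1,e^{\Lambda+Z-W_s}\}\le U(\Lambda)+C\sum_{k\ge0}\frac{U_k(1+Z)^2}{(1+k)^2}.
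\]
Take expectations and apply Cauchy--Schwarz to each term of the last sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use three standard facts \citep[Chapters 14 and 15]{ls}. Suppose two instances differ only in arm $j$, with laws $\theta_j$ and $\theta_j'$, and let $\PP,\PP'$ be the laws of the history. Their divergence is $\mathcal D=\E[T_{j,n}]\,\KL(\theta_j,\theta_j')$. For every event $B$,
\[
\PP(B)+\PP'(B^c)\ge\tfrac12e^{-\mathcal D},\qquad |\PP(B)-\PP'(B)|\le\sqrt{\mathcal D/2}.
\]

\emph{Part (a).} Let $(m,w)$ attain $I_i$, and replace arm $i$ by $\theta_i'=(m+\varepsilon,w)$ with $\varepsilon>0$. In the new instance every other arm has gap at least $\varepsilon$. Taking $B=\{T_{i,n}>n/2\}$ gives
\[
\cR_n+\cR_n'\ge\frac n4\min\{\Delta_i,\varepsilon\}\exp\big(-\E[T_{i,n}]\,\KL(\theta_i,\theta_i')\big).
\]
The left side is $o(n^a)$ for every $a>0$. Hence $\liminf_n\E T_{i,n}/\log n\ge1/\KL(\theta_i,\theta_i')$. Let $\varepsilon\to0$.

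\emph{Part (b).} Start from the instance $\theta_i=(\gamma\omega_i/2,\omega_i)$, in which all risks are zero, and let $n_i=\E T_{i,n}$. The arms with $V(\omega_i)\ge\cU/(2K)$ carry at least half of $\cU$. So one of them, say $j$, has $n_j/V(\omega_j)\le2n/\cU$. Write $\omega=\omega_j$ and $V=V(\omega_j)$, and put $\delta=\sqrt{\cU/n}/8$. Since $n\ge K$, we have $\delta\le\sqrt V/4$.

Let $r=-\delta$ if $n_j\le n/2$, and $r=\delta$ otherwise. Replace arm $j$ by
\[
\theta_j'=\Big(\frac{\gamma\omega}2-\frac{r\omega}V,\ \omega(1+\zeta)\Big),\qquad \zeta=\frac{r\gamma\omega}V .
\]
Its risk is $r$. Since $\gamma\omega\le\sqrt{2V}$, we have $|\zeta|\le1/2$. Using $\log(1+\zeta)\le\zeta$,
\[
\KL(\theta_j,\theta_j')\le\zeta^2+\frac{r^2\omega}{V^2}\le\frac{2\delta^2}V .
\]
Thus $\mathcal D\le4\delta^2n/\cU=1/16$, and so $|\E'T_{j,n}-n_j|\le n/4$. For either sign of $r$, the expected number of pulls of arms with gap $\delta$ in the new instance is at least $n/4$. Its regret is therefore at least $n\delta/4=\sqrt{n\cU}/32$. Its gaps sum to at most $K\delta\le\sqrt{n\cU}/8$.
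\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erts}]
The argument uses an unlucky start for the best arm, as in \citet{ht14}. ERTS pulls each arm once and then pulls the arm with the smallest score. An arm with $s$ observations has score $-m+\gamma/(2\psi)$, where $m\sim\cN(\hat\mu_{i,s},1/s)$ and $\psi$ is Gamma with shape $(s+1)/2$ and rate $(1+s\hat v_{i,s})/2$.

Consider the scores that arm $2$ would receive if it were pulled in every round after the first. By the strong law and the Borel--Cantelli lemma, they converge almost surely to $\rho_2$. So there is a constant $B$ such that, with probability at least $1/2$, all of them are below $B$.

Let $X$ be the first reward of arm $1$, and put $b_n=\sqrt{2\log(2n)}$. Until arm $1$ is pulled again, its score in round $t$ is at least $-X-Z_t$, where the $Z_t$ are independent standard Gaussians. With probability at least $1/2$, $Z_t<b_n$ for all $t\le n$. Also
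\[
\PP(X\le-B-b_n)=n^{-1/\sigma_1^2-o(1)}.
\]
These three events are independent. On their intersection, arm $1$ scores above $B$ in every round up to $n$, so arm $2$ is pulled $n-1$ times. Hence $\cR_n\ge\frac14(n-1)\Delta_2\,n^{-1/\sigma_1^2-o(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2013)]{ag}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Ang et~al.(2021)]{ang}
M.~L. Ang, E.~Y.~Y. Lim, and J.~Q.~L. Chang. Thompson sampling for Gaussian entropic risk bandits. arXiv:2105.06960, 2021.

\bibitem[Audibert et~al.(2009)]{ucbv}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410, 2009.

\bibitem[Baudry et~al.(2021)]{cvar}
D.~Baudry, R.~Gautron, E.~Kaufmann, and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. In \emph{ICML}, 2021.

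\bibitem[Baudry et~al.(2023)]{recipe}
D.~Baudry, K.~Suzuki, and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

\bibitem[Burnetas and Katehakis(1996)]{bk}
A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17, 1996.

\bibitem[Chang(2026)]{chang26}
J.~Q.~L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

\bibitem[Chang and Tan(2022)]{changtan}
J.~Q.~L. Chang and V.~Y.~F. Tan. A unifying theory of Thompson sampling for continuous risk-averse bandits. In \emph{AAAI}, 2022.

\bibitem[Cowan et~al.(2018)]{cowan}
W.~Cowan, J.~Honda, and M.~N. Katehakis. Normal bandits of unknown means and variances. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem[Garivier et~al.(2022)]{switch}
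A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Honda and Takemura(2014)]{ht14}
J.~Honda and A.~Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In \emph{AISTATS}, 2014.

\bibitem[Honda and Takemura(2015)]{ht15}
J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Jin et~al.(2022)]{jin22}
T.~Jin, P.~Xu, X.~Xiao, and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. In \emph{NeurIPS}, 2022.

\bibitem[Jin et~al.(2023)]{jin23}
T.~Jin, X.~Yang, X.~Xiao, and P.~Xu. Thompson sampling with less exploration is fast and optimal. In \emph{ICML}, 2023.

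\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lorden(1970)]{lorden}
G.~Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[M\'enard and Garivier(2017)]{menard}
P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In \emph{ALT}, 2017.

\bibitem[Saha and Kveton(2023)]{saha}
A.~Saha and B.~Kveton. Only pay for what is uncertain: variance-adaptive Thompson sampling. arXiv:2303.09033, 2023.

\bibitem[Sani et~al.(2012)]{sani}
A.~Sani, A.~Lazaric, and R.~Munos. Risk-aversion in multi-armed bandits. In \emph{NeurIPS}, 2012.

\bibitem[Zhu and Tan(2020)]{zhu}
Q.~Zhu and V.~Y.~F. Tan. Thompson sampling algorithms for mean-variance bandits. In \emph{ICML}, 2020.

\end{thebibliography}
\end{document}
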